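# A linearization principle for switched index-1 differential-algebraic equations and their singular perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study arbitrary switching among finitely many nonlinear DAEs that have a common equilibrium and admit the index-1 nonlinear Weierstrass form of Chen and Trenn. The jumps are given by the nonlinear consistency projectors, and the linearized switched DAE is assumed to be exponentially stable. We show that every such system with this linearization is locally stable if and only if all left infinite products of the linear consistency projectors converge and the linear consistency spaces are in general position. Otherwise, nonlinear terms of arbitrarily high order can destroy stability. Next we estimate the radius of attraction of the singular perturbed approximation with parameter $\epsilon$. When the left products converge, its worst-case order is exactly $1$, $\sqrt\epsilon$ or $\epsilon$, and linear algebra decides which case occurs. When they do not, it lies between $\epsilon$ and $\sqrt\epsilon$, up to a logarithmic factor. Finally, we apply the results to equations of RC-network type.

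## 1. Introduction

The object of this paper is the switched differential-algebraic equation (DAE)
$$\Xi:\quad E_\sigma(x)\dot x=F_\sigma(x),\tag{1}$$
where the switching signal $\sigma$ takes values in $\mathcal P=\{1,\dots,m\}$, the maps $E_p,F_p$ are $\mathcal C^\infty$-smooth near $0\in\mathbb R^n$, and $F_p(0)=0$. Its linearization is
$$\Delta:\quad E^0_\sigma\dot x=H_\sigma x,\qquad E_p^0=E_p(0),\quad H_p={\rm D}F_p(0).\tag{2}$$

After a switch, the state has to jump to the consistency space of the new mode. Chen and Trenn (2021) proved that, under constant rank assumptions, a DAE can be brought into an index-1 nonlinear Weierstrass form **(INWF)** exactly when it has index 1 and $\ker E$ is involutive. From this form they obtained a coordinate-free jump rule, the nonlinear consistency projector $\Omega_p$. They also obtained an ODE with a small parameter $\epsilon$ that approximates both jumps and flows, and they suggested applying these tools to switched DAEs.

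The derivative of $\Omega_p$ at the origin is the linear consistency projector $\Pi_p$. We ask whether $\Omega_p$ may be replaced by $\Pi_p$ in a local stability analysis. That is, *does stability of (2) under arbitrary switching imply local stability of (1), and of its approximation on a neighborhood independent of $\epsilon$?* For switched ODEs, stability by linearization is classical. For DAEs, each jump commits a nonlinear error but takes no time, so the errors can accumulate before the flows dissipate them.

The stability results for (1) that we know assume Lyapunov functions compatible with the nonlinear jumps, commutativity, or an average dwell time (Liberzon and Trenn, 2012; Chen and Trenn, 2023). For (2), Trenn and Wirth (2012) proved a converse Lyapunov theorem, and Mironchenko et al. (2015) introduced the ODE approximation. The linearization results for hybrid systems of Goebel and Teel (2010) require decay also along solutions that only jump. This fails as soon as two consistency spaces share a nonzero vector. Alternating orthogonal or nearly orthogonal projections onto two manifolds are treated by Lewis and Malick (2008), Andersson and Carlsson (2013) and Chen, He and Huang (2026). Our projections are oblique, arbitrary in number and order, and interlaced with flows. We use the theory of convergent matrix products (Daubechies and Lagarias, 1992; Vladimirov et al., 2000; Vladimirov, 2016), which has also been applied to polyhedral sweeping processes (Krejčí and Vladimirov, 2003).

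Our first aim is to characterize the linear systems (2) for which the answer is always positive (Theorem 9). On the way we treat two structured classes of nonlinearities, governed by left and by right infinite products, respectively (Theorem 8). Our second aim is to find how fast the region of attraction of the approximation can shrink otherwise (Theorem 14). Section 2 contains the preliminaries, Section 3 the linearization principle, and Section 4 the estimates of the region of attraction. An example and conclusions follow in Sections 5 and 6.

## 2. Notations and some preliminaries of switched DAEs

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $B_R$ for the open ball of radius $R$ about $0$. The constants $c,C>0$, and those implicit in $O(\cdot)$, do not depend on $x,p,\sigma$ or $\epsilon$.

Each linear mode $\Delta_p=(E_p^0,H_p)$ is assumed to be regular of index at most 1. Thus
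$$\mathbb R^n=V_p\oplus W_p,\qquad V_p=H_p^{-1}({\rm Im}\,E_p^0),\qquad W_p=\ker E_p^0 .$$
Let $\Pi_p$ be the projector onto $V_p$ along $W_p$, and let $Q_p=I-\Pi_p$. On $V_p$ the mode is an ODE $\dot x=A_px$, with $A_p=\Pi_pA_p\Pi_p$. For nonempty $J\subseteq\mathcal P$, put $V_J=\bigcap_{p\in J}V_p$ and $W_J=\sum_{p\in J}W_p$.

A nonlinear mode $\Xi_p=(E_p,F_p)$ *admits the* **(INWF)** if a local diffeomorphism $\xi=\psi_p(x)$ and multiplication by a smooth invertible matrix function transform it into $\dot\xi_1=F^*(\xi_1)$, $0=\xi_2$. Then ${\rm D}\psi_p(0)$ gives Weierstrass coordinates for the linearization. After composing with an affine map, we may therefore assume $\psi_p(0)=0$ and ${\rm D}\psi_p(0)=I$, and the form becomes
$$\Pi_p\dot\xi=f_p(\Pi_p\xi),\qquad 0=Q_p\xi,$$
where $f_p(v)=A_pv+O(|v|^2)\in V_p$. The consistency space and the nonlinear consistency projector are
$$M_p=\psi_p^{-1}(V_p),\qquad \Omega_p=\psi_p^{-1}\circ\Pi_p\circ\psi_p .$$
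The singular perturbed system of Chen and Trenn is $\dot\xi=f_p(\Pi_p\xi)-\epsilon^{-1}Q_p\xi$. Switching among these ODEs in the $x$-coordinates gives
$$\Xi_\epsilon:\quad \dot x=Y_\sigma(x)+\epsilon^{-1}Z_\sigma(x),\tag{3}$$
where
$$Y_p(x)=A_px+O(|x|^2),\qquad Z_p(x)=-({\rm D}\psi_p(x))^{-1}Q_p\psi_p(x)\in\ker E_p(x).\tag{4}$$

**Definition 1** (realization). A *realization* of $\Delta$ is a system (1) in which each $\Xi_p$ admits the **(INWF)** and has linearization $\Delta_p$, together with a choice of the maps $\psi_p$.

Any smooth maps with $\psi_p(0)=0$ and ${\rm D}\psi_p(0)=I$ occur in a realization, namely
$$E_p^0\,{\rm D}\psi_p(x)\,\dot x=H_p\psi_p(x).\tag{5}$$

Switching signals are right-continuous and piecewise constant, with finitely many switches in bounded intervals. At $t=0$ and at each switching time, a solution of (1) jumps according to $x(t)=\Omega_{\sigma(t)}(x(t^-))$.

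**Definition 2** (stability). A switched system is *exponentially stable* if there are $K,\mu,\delta>0$ such that
$$|x(t)|\le Ke^{-\mu t}|x(0^-)|\quad\text{for all }\sigma,\ t\ge0,\ |x(0^-)|<\delta.\tag{6}$$
It is *unstable* if there is $R>0$ such that solutions with arbitrarily small initial values leave $B_R$, for suitable $\sigma$. A realization is *strongly stable* if (6) holds, with the same constants, for $\Xi$ and for all $\Xi_\epsilon$ with $\epsilon$ small.

**Lemma 3.** *(a) If (6) holds for $\Xi_\epsilon$ with constants independent of small $\epsilon$, then the realization is strongly stable.*

*(b) If, for some $R>0$, finite compositions of the $\Omega_p$ carry arbitrarily small points to points with $|x|>R$, then $\Xi$ is unstable.*

*Proof.* Let $\phi_p^t$ be the flow of $f_p$. In the coordinates $\psi_p$, the time-$t$ maps of the perturbed mode and of the DAE are $\phi_p^t(\Pi_p\xi)+e^{-t/\epsilon}Q_p\xi$ and $\phi^t_p(\Pi_p\xi)$. For $t>0$, the first tends to the second locally uniformly as $\epsilon\to0$. So (6) passes to the limit between the jump times, and then at those times by right continuity. The second map tends to $\Pi_p$ as $t\to0$, so (b) follows by taking short dwell times. ∎

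A *path* is a sequence $y_k=\Pi_{p_k}y_{k-1}$, and its *length* is $\sum_k|y_k-y_{k-1}|$. We use three conditions on $\Delta$.

**(LCP)** For every sequence $(p_k)$, the products $\Pi_{p_k}\cdots\Pi_{p_1}$ converge.

**(RCP)** For every sequence $(p_k)$, the products $\Pi_{p_1}\cdots\Pi_{p_k}$ converge.

**(GP)** For every nonempty $J\subseteq\mathcal P$, either $V_J=0$ or ${\rm codim}\,V_J=\sum_{p\in J}{\rm codim}\,V_p$.

The following results are known. They apply to any finite family of projectors.

**Lemma 4.** *(a) (Vladimirov et al., 2000.) The following are equivalent: **(LCP)** holds; every path satisfies $|y_k-y_{k-1}|\to0$; there is $C$ such that every path has length at most $C|y_0|$.*

*(b) (Vladimirov, 2016, Lemma 2.5 and Theorem 3.2.) Under **(LCP)**, condition **(RCP)** holds if and only if $V_J\cap W_J=0$ for all $J$.*

If the subfamily $(\Pi_p)_{p\in J}$ satisfies **(LCP)**, let $L_J(x)$ be the supremum of the lengths of its paths starting at $x$. This is a seminorm with kernel $V_J$, and
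$$L_J(\Pi_px)\le L_J(x)-|Q_px|,\qquad p\in J.\tag{7}$$
The seminorms ${\rm dist}(x,V_J)$, $\max_{p\in J}{\rm dist}(x,V_p)$ and $\sum_{p\in J}|Q_px|$ also have kernel $V_J$. They are therefore equivalent to each other, and to $L_J$ when it is defined.

**Example 5.** Consider the modes
$$\Xi_1:\ \begin{cases}\dot x_1=-x_1,\\ 0=x_2,\end{cases}\qquad \Xi_2:\ \begin{cases}\dot x_1+\dot x_2=-x_1-x_2,\\ 0=x_2+(x_1+x_2)^2.\end{cases}$$
Here $V_1=V_2=\{x_2=0\}$. Every solution of the linearization equals $e^{-t}x(0)$ after the initial jump, whatever $\sigma$ is. However, running $\Xi_2$ and then $\Xi_1$ for a time $\tau$ each maps $(s,0)$ to $(e^{-2\tau}s(1+e^{-\tau}s),0)$. The iterates diverge for $s>e^{3\tau}-e^\tau$. Since $\tau$ can be arbitrarily small, $\Xi$ is unstable. In this example **(LCP)** holds, while **(RCP)** and **(GP)** fail.

## 3. Linearization principle for switched nonlinear DAEs

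If $\Delta$ is exponentially stable, then by continuity there are $K,\lambda>0$ such that
$$\big|e^{A_{p_k}\tau_k}\Pi_{p_k}\cdots e^{A_{p_1}\tau_1}\Pi_{p_1}\big|\le Ke^{-3\lambda(\tau_1+\dots+\tau_k)}\quad\text{for all }\tau_j\ge0.\tag{8}$$
In particular, all products of the $\Pi_p$ have norm at most $K$. Put $T_p=\Pi_p+\epsilon A_p$.

We need three norms. The first is the Lyapunov norm of Trenn and Wirth (2012). The second adapts the $\ell$-paracontracting norms of Beyn and Elsner (1997). The third has a flatness property like the one used by Dupuis and Ishii (1991) for the Skorokhod problem.

**Lemma 6.** *Let $\Delta$ be exponentially stable. There are $\gamma>0$ and norms $N_0,N_1,N_2$, independent of $\epsilon$, such that for all $p,x$ and all small $\epsilon$:*

*(a) $N_0(\Pi_px)\le N_0(x)$ and $N_0(T_px)\le(1-\lambda\epsilon)N_0(x)$;*

*(b) under **(LCP)**, $N_1(T_px)\le(1-\lambda\epsilon)N_1(x)-\gamma|Q_px|$;*

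*(c) under **(RCP)**, $N_2(T_px+w)\le(1-\lambda\epsilon)N_2(x)$ for all $w\in W_p$ with $|w|\le\gamma N_2(x)$.*

*Proof.* (a) Let $N_0(x)$ be the supremum of $e^{3\lambda\sum\tau_j}|Gx|$ over the products $G$ in (8), including the empty product. Then $N_0(e^{A_pt}\Pi_px)\le e^{-3\lambda t}N_0(x)$ for $t\ge0$. Hence $N_0(v+\epsilon A_pv)\le(1-2\lambda\epsilon)N_0(v)$ for $v\in V_p$ and small $\epsilon$, and (a) follows.

(b) Set $N_1=N_0+2\gamma L_{\mathcal P}$, with $\gamma$ so small that $2\gamma(L_{\mathcal P}(A_pv)+\lambda L_{\mathcal P}(v))\le\lambda N_0(v)$ for all $p,v$. Then $N_1(v+\epsilon A_pv)\le(1-\lambda\epsilon)N_1(v)$ on $V_p$. By (7), $N_1(\Pi_px)\le N_1(x)-2\gamma|Q_px|$. Taking $v=\Pi_px$ and $\lambda\epsilon\le\frac12$ gives (b).

(c) The transposed matrices satisfy (8) and **(LCP)**. After decreasing $\gamma$ if necessary, the construction in (b) gives a norm $N^*$ with
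$$N^*(T_p^\top z)\le(1-\lambda\epsilon)N^*(z)-\gamma|Q_p^\top z|.$$
Let $N_2$ be its dual norm. For $N^*(z)\le1$, since $w=Q_pw$,
$$z^\top(T_px+w)\le N^*(T_p^\top z)N_2(x)+|Q_p^\top z|\,|w|\le(1-\lambda\epsilon)N_2(x).\qquad∎$$

By convexity, every norm $N$ and every locally Lipschitz curve $y$ satisfy
$$\epsilon\tfrac{d}{dt}N(y)\le N(y+\epsilon\dot y)-N(y)\quad\text{almost everywhere}.\tag{9}$$
By (4), solutions of $\Xi_\epsilon$ in mode $p$ satisfy, near the origin,
$$x+\epsilon\dot x=T_px+w+e,\qquad |e|\le C\big(\epsilon|x|^2+|x||Q_px|+|x|^3\big),\tag{10}$$
where $w=Q_p(x-\psi_p(x))\in W_p$ and $|w|\le C|x|^2$.

We call a realization *clean* if each $M_J=\bigcap_{p\in J}M_p$ is a submanifold near $0$ with $T_0M_J=V_J$. The next lemma straightens all the consistency spaces at once by a Lipschitz map.

**Lemma 7.** *For a clean realization and any $\eta>0$, there is an $\eta$-Lipschitz map $g:\mathbb R^n\to\mathbb R^n$ with $g(0)=0$ such that $x+g(x)\in V_p$ for all $p$ and all $x\in M_p$ near $0$.*

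*Proof.* The map $(Q_p\psi_p)_{p\in J}$ has ${\rm codim}\,V_J$ components with independent differentials at $0$. Their zero set is a manifold of dimension $\dim V_J$ containing $M_J$, so it equals $M_J$ near $0$. Thus
$${\rm dist}(x,M_J)\le C\sum_{p\in J}{\rm dist}(x,M_p)$$
near $0$. Consequently there is $C_0\ge1$ such that, for small $x\in M_I$ and $y\in M_J$,
$$|x-z|+|y-z|\le C_0|x-y|\quad\text{for some }z\in M_{I\cup J}.\tag{11}$$

We prove the following by descending induction on $k$: for every $\eta$ there is an $\eta$-Lipschitz $g$ with $g(0)=0$ and $x+g(x)\in V_J$ for all $|J|\ge k$ and all small $x\in M_J$. For $k=m+1$, take $g=0$.

Let $g$ be such a map for $k+1$. For $|J|=k$, let $\pi_J$ be the orthogonal projector onto $V_J$ and put
$$g_J(x)=\pi_J(x+g(x))-x,\qquad x\in M_J .$$
Since $T_0M_J=V_J$, the restriction of $\pi_J-I$ to $M_J$ is $\eta$-Lipschitz near $0$. So $g_J$ is $2\eta$-Lipschitz there. Moreover, $g_J=g$ near $0$ on $M_{J'}$ whenever $J'\supsetneq J$.

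If $I\ne J$ both have $k$ elements, the point $z$ of (11) therefore satisfies $g_I(z)=g_J(z)$, and
$$|g_I(x)-g_J(y)|\le2C_0\eta|x-y|.$$
Hence the $g_J$ define a single $2C_0\eta$-Lipschitz map on a neighborhood of $0$ in $\bigcup_{|J|=k}M_J$. Kirszbraun's theorem extends it to $\mathbb R^n$ with the same constant. The extension has the required property for $|J|=k$, and by intersection for $|J|>k$. As $\eta$ was arbitrary, the induction is complete. ∎

**Theorem 8.** *Let $\Delta$ be exponentially stable.*

*(a) If **(LCP)** holds, every clean realization is strongly stable. If it fails, some realization with $M_p=V_p$ for all $p$ is unstable.*

*(b) If **(RCP)** holds, every realization with constant kernels $\ker E_p(x)=W_p$ is strongly stable. If it fails, $\Delta$ becomes unstable when one suitable mode $E_p^0\dot x=H_px+h(x)$ is adjoined. Here $p\in\mathcal P$, and $h$ is a homogeneous polynomial of any prescribed degree $d\ge2$.*

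*Proof.* (a) Assume **(LCP)**. Take $g$ from Lemma 7 and put $y=x+g(x)$. We work in a small ball of radius at most $\eta$, on which the lemma applies to all the points $\Omega_p(x)$. The constants below do not depend on $\eta$.

With $q=Q_p\psi_p(x)$, we have
$$x-\Omega_p(x)=q+O(\eta|q|),\qquad Z_p(x)=-q+O(\eta|q|).$$
Since $\Omega_p(x)+g(\Omega_p(x))\in V_p$,
$$Q_py=Q_p\big(x-\Omega_p(x)+g(x)-g(\Omega_p(x))\big)=q+O(\eta|q|).$$
For small $\eta$, this gives $Z_p(x)=-Q_py+O(\eta|Q_py|)$. Also $Y_p(x)=A_py+O(\eta|y|)$, and $|\dot y-\dot x|\le\eta|\dot x|$ almost everywhere along solutions of $\Xi_\epsilon$. Therefore
$$y+\epsilon\dot y=T_py+O\big(\eta\epsilon|y|+\eta|Q_py|\big).$$
By (9) and Lemma 6(b),
$$\tfrac d{dt}N_1(y)\le-(\lambda-C\eta)N_1(y)-\epsilon^{-1}(\gamma-C\eta)|Q_py|.$$
Fix $\eta<\frac12$ with $C\eta\le\min(\lambda/2,\gamma)$. Then $N_1(y)$ is comparable to $|x|$ and decays at rate $\lambda/2$ on a ball independent of $\epsilon$. Lemma 3(a) gives strong stability.

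If **(LCP)** fails, Lemma 4(a) gives a path $(y_k)$ whose steps do not tend to zero. For an integer $d\ge1$, use (5) with
$$\psi_p(x)=x+|Q_px|^{2d}\,\Pi_px.\tag{12}$$
Then $M_p=V_p$ and $\Omega_p(x)=(1+|Q_px|^{2d})\Pi_px$. The jumps along the index sequence of the path carry $\mu_0y_0$ to $\mu_ky_k$, where
$$\mu_k=\mu_{k-1}\big(1+\mu_{k-1}^{2d}|y_k-y_{k-1}|^{2d}\big).$$
For every $\mu_0>0$ we get $\mu_k\to\infty$, while $y_k\not\to0$. Lemma 3(b) gives instability.

(b) Assume **(RCP)** and constant kernels. Then $Z_p(x)\in W_p$ by (4), so
$$x+\epsilon\dot x=T_px+w+O(\epsilon|x|^2),\qquad w=Z_p(x)+Q_px\in W_p,\quad |w|\le C|x|^2.$$
Near the origin, (9) and Lemma 6(c) give $\frac d{dt}N_2(x)\le-\lambda N_2(x)+C|x|^2$. Lemma 3(a) applies again.

If **(RCP)** fails, apply Lemma 4(a) to the transposes. It gives products $S_k=\Pi_{p_1}\cdots\Pi_{p_k}$ with $S_kQ_{p_{k+1}}\not\to0$. Choose $k_1<k_2<\cdots$ such that $p_{k_j+1}=p$ is constant, $S_{k_j}\to S$ and $SQ_p\neq0$.

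Write $S_{k_{j+1}}=S_{k_j}G_j$, where $G_j$ is a product with leftmost factor $\Pi_p$. A limit point $G$ of $(G_j)$ satisfies $S=SG$ and $G=\Pi_pG$. The closure of $\{G^i:i\ge1\}$ is a compact semigroup, so it contains an idempotent $P$. Then $S=SP$ and $P=\Pi_pP$. In particular $PQ_p\ne0$.

Choose $w\in W_p$ with $v=Pw\ne0$. Then $v\in V_p$ and $Pv=v$. Choose a linear form $a$ with $av=1$, and adjoin the mode (5) given by $\psi(x)=x-(a\Pi_px)^dw$. It has the stated form because $E_p^0w=0$. Its projector is $\Omega(x)=\Pi_px+(a\Pi_px)^dw$, so
$$P\,\Omega(sv)=(s+s^d)v .$$
For each $s>0$, finitely many iterations lead to a point with $|x|>1$. This remains true when $P$ is replaced by a sufficiently close product of the linear projectors. Lemma 3(b) finishes the proof. ∎

We can now answer the question of the introduction.

**Theorem 9.** *For an exponentially stable $\Delta$, the following are equivalent.*

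*(i) No realization of $\Delta$ is unstable.*

*(ii) Every realization of $\Delta$ is strongly stable.*

*(iii) $\Delta$ satisfies **(LCP)** and **(GP)**.*

*If (iii) fails, then for every $d\ge2$ there is an unstable realization (5) with analytic maps $\psi_p(x)=x+O(|x|^d)$.*

*Proof.* *(iii) ⇒ (ii).* Under **(GP)**, each map $(Q_p\psi_p)_{p\in J}$ into $\prod_{p\in J}W_p$ is an immersion or a submersion at $0$. In both cases its zero set is locally a submanifold with tangent space $V_J$. So every realization is clean, and Theorem 8(a) applies.

*(ii) ⇒ (i)* is clear.

*(i) ⇒ (iii).* If **(LCP)** fails, use (12). Suppose that **(GP)** fails. Then some $J$ satisfies $V_J\ne0$ and $\sum_{p\in J}\dim W_p>{\rm codim}\,V_J$. The summation map $\prod_{p\in J}W_p\to\mathbb R^n/V_J$ thus has a nontrivial kernel. So there are $w_p\in W_p$, not all zero, with
$$\sum_{p\in J}w_p=\kappa v,\qquad v\in V_J\setminus\{0\},\quad\kappa\in\{0,1\}.\tag{13}$$
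Relabel the modes so that the nonzero vectors are $w_1,\dots,w_k$. Define the curves
$$\begin{aligned}\Gamma_j(s)&=sv+s^d(w_1+\dots+w_j),\qquad 0\le j<k,\\ \Gamma_k(s)&=(s+\kappa s^d+s^{2d-1})v .\end{aligned}$$
Choose linear forms $a_j,b$ with $a_jv=1$, $a_jW_j=0$, $bw_k=1$ and $bV_k=0$. Put
$$\begin{aligned}\chi_j(\xi)&=\xi+\Gamma_j(a_j\xi)-(a_j\xi)v,\qquad 1\le j<k,\\ \chi_k(\xi)&=\xi+\Gamma_k(a_k\xi)-(a_k\xi)v+(a_k\xi)^{d-1}(b\xi)\,v .\end{aligned}$$
These are polynomial maps of the form $\xi+O(|\xi|^d)$. Use (5) with $\psi_j=\chi_j^{-1}$ for $j\le k$ and $\psi_p={\rm id}$ for the other modes. Substitution gives
$$\chi_j(sv-s^dw_j)=\Gamma_{j-1}(s),\qquad\chi_j(sv)=\Gamma_j(s),\qquad1\le j\le k .$$
Since $\Pi_j(sv-s^dw_j)=sv$, we have $\Omega_j(\Gamma_{j-1}(s))=\Gamma_j(s)$ on some interval $[0,s_0]$. Hence
$$\Omega_k\circ\dots\circ\Omega_1(sv)=(s+\kappa s^d+s^{2d-1})v .$$
The iterates of every $s\in(0,s_0]$ eventually exceed $s_0$. By Lemma 3(b), the realization is unstable. ∎

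**Remark 10.** If $\kappa=1$, the last terms of $\Gamma_k$ and $\chi_k$ can be omitted, and the realization then has constant kernels. By Lemma 4(b), the adjoined mode in Theorem 8(b) is therefore unnecessary when **(LCP)** holds. We do not know whether it can always be avoided.

**Remark 11.** Let $\Omega$ be any smooth retraction onto $M_p$ with ${\rm D}\Omega(0)=\Pi_p$. The standard linearizing chart $\psi=\Pi_p\Omega+Q_p({\rm id}-\Omega)$ satisfies ${\rm D}\psi(0)=I$ and $\psi\circ\Omega=\Pi_p\psi$. So the stability assertions of Theorems 8(a) and 9 hold for every jump rule of this kind. By the implicit function theorem, this includes the rule $x^+-x^-\in\ker E_p(x^+)$ of Liberzon and Trenn (2012), applied in any coordinates. Chen and Trenn showed that the jumps of this rule depend on the coordinates. Under the hypotheses of those stability assertions, local stability does not.

## 4. Region of attraction of the singular perturbed system

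**Definition 12** (radius of attraction). For a realization and a small $R>0$, let $r_R(\epsilon)$ be the supremum of the $r\le R$ such that all solutions of $\Xi_\epsilon$ starting in $B_r$ stay in $B_R$ and tend to $0$, for all $\sigma$. We write $r(\epsilon)\gtrsim\varphi(\epsilon)$ if, for every sufficiently small $R$, there is $c>0$ with $r_R(\epsilon)\ge c\varphi(\epsilon)$ for all small $\epsilon$. The relation $\lesssim$ is defined likewise.

A finite sequence of indices, read in the order of application, is called a *word*. A *$J$-block* is a word whose set of letters is $J$ and whose last letter occurs only once. Every word in $J$ splits into $J$-blocks and a remainder that misses some letter of $J$.

**Lemma 13.** *Let $(\Pi_p)_{p\in J}$ satisfy **(LCP)**, and let $0<\theta<\frac12$. Every word with set of letters $J$ can be replaced by a word with the same set of letters and at most $C|\log\theta|^{|J|-1}$ entries, so that the product of the projectors changes by at most $\theta$. The constant $C$ does not depend on the word or on $\theta$.*

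*Proof.* We use induction on $|J|$. The case $|J|=1$ is trivial.

The path from $x$ along a $J$-block meets every $V_p$ with $p\in J$, so its length is at least $cL_J(x)$. By (7), the block contracts $L_J$ by a factor $1-c$. From a point $y$, any further word in $J$ moves the state by at most $L_J(y)$. We can thus delete everything after the first $O(|\log\theta|)$ blocks, keeping at least one, with error at most $\theta/2$.

Now apply the induction hypothesis with tolerance $c\theta/|\log\theta|$ to each remaining block without its last letter, and to the remainder if there is one. All products are uniformly bounded, so for small $c$ the additional error is at most $\theta/2$. ∎

**Theorem 14.** *Let $\Delta$ be exponentially stable.*

*(a) Every realization satisfies $r(\epsilon)\gtrsim\epsilon$.*

*(b) Assume **(LCP)** and set*
$$\alpha=\begin{cases}0&\text{if }\mathbf{(GP)}\text{ holds},\\ \tfrac12&\text{if }\mathbf{(GP)}\text{ fails and }V_J\cap W_J=0\text{ for all }J,\\ 1&\text{otherwise}.\end{cases}$$
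*Then every realization satisfies $r(\epsilon)\gtrsim\epsilon^\alpha$, and some realization satisfies $r(\epsilon)\lesssim\epsilon^\alpha$.*

*(c) If **(LCP)** fails, some realization satisfies $r(\epsilon)\lesssim\sqrt\epsilon\,|\log\epsilon|^{m+1}$.*

*Proof.* (a) By (9), (10) and Lemma 6(a),
$$\tfrac d{dt}N_0(x)\le-\lambda N_0(x)+C|x|^2/\epsilon .$$
The right-hand side is at most $-\frac\lambda2N_0(x)$ when $|x|\le c\epsilon$.

(b) *Lower bounds.* The case $\alpha=0$ follows from Theorem 9, and the case $\alpha=1$ from (a). If $\alpha=\frac12$, then **(RCP)** holds by Lemma 4(b). On a small ball $B_\rho$, (9), (10) and Lemma 6 give
$$\begin{aligned}\epsilon\tfrac d{dt}N_2(x)&\le-\lambda\epsilon N_2(x)+C\rho|Q_px|+C(\epsilon\rho+\rho^2)|x|,\\ \epsilon\tfrac d{dt}N_1(x)&\le-\lambda\epsilon N_1(x)-\gamma|Q_px|+C\rho|x| .\end{aligned}$$
For $N=N_2+(C\rho/\gamma)N_1$ the terms in $|Q_px|$ cancel, and
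$$\tfrac d{dt}N(x)\le-\lambda N(x)+C'(\rho+\rho^2/\epsilon)|x| .$$
The norm $N$ is equivalent to $|\cdot|$ uniformly in $\rho\le1$. With $\rho=c\sqrt\epsilon$ and $c$ small, it decays at rate $\lambda/2$ on $B_\rho$. Thus $r(\epsilon)\gtrsim\sqrt\epsilon$.

*Upper bounds.* The case $\alpha=0$ is trivial. In the other cases, put $\nu=1+1/\alpha\in\{2,3\}$. We first construct a realization (5), a set $J$, a vector $v\in V_J$ and a linear form $a$ with $av=1$, such that $\bar Z=\sum_{p\in J}Z_p$ satisfies
$$\bar Z(u)=(au)^\nu v+O(|u|^{\nu+1}),\qquad u\in V_J.\tag{14}$$
The modes outside $J$ are left linear.

If $\alpha=1$, choose $J$ and $w_p\in W_p$ with $v=\sum_{p\in J}w_p\in V_J\setminus\{0\}$. Choose $a$ with $av=1$, and set
$$\psi_p(x)=x-(a\Pi_px)^2w_p.\tag{15}$$
Then $Z_p(x)=-Q_px+(a\Pi_px)^2w_p$, which gives (14).

If $\alpha=\frac12$, take the data in (13), with $w_1\neq0$. Since $V_J\cap W_J=0$, we have $\kappa=0$, and we can choose $a$ with $av=1$ and $aW_J=0$. Choose $b$ with $bw_1=1$ and $bV_1=0$. Use (15) for $p\in J\setminus\{1\}$, and let $\psi_1$ be the inverse of
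$$\chi(\xi)=\xi+(a\xi)^2w_1+(a\xi)(b\xi)v .$$
For $u\in V_J$, put $\xi=\psi_1(u)$ and $\zeta=a\xi$. Applying $Q_1$ and $a$ to $u=\chi(\xi)$ yields $Q_1\xi=-\zeta^2w_1$ and $au=\zeta-\zeta^3$. Hence
$$Z_1(u)=\zeta^2\,{\rm D}\chi(\xi)w_1=\zeta^2w_1+\zeta^3v=(au)^2w_1+(au)^3v+O(|u|^4).$$
The quadratic terms of $\bar Z(u)$ cancel because $\sum w_p=0$, so (14) holds.

Now consider the averaged system in fast time,
$$x'=\bar Z(x)+\epsilon\sum_{p\in J}Y_p(x).\tag{16}$$
Fix $\epsilon$. By the Lie–Trotter formula, its solutions on compact intervals are, after rescaling time, uniform limits of solutions of $\Xi_\epsilon$ with the same initial value. It suffices to find a solution of (16) that starts at distance $O(\epsilon^\alpha)$ from $0$ and reaches a distance independent of $\epsilon$.

Let $\bar Q=\sum_{p\in J}Q_p$. Along $x'=-\bar Qx$, convexity and (7) give
$$L_J(x)'\le-\sum_{p\in J}|Q_px|\le-cL_J(x).$$
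So $-\bar Q$, which vanishes on $V_J$, is Hurwitz on $\mathbb R^n/V_J$. It follows that $\mathbb R^n=V_J\oplus U$ with $U={\rm Im}\,\bar Q$. Moreover, $U$ has an inner-product norm $\|\cdot\|$ that decays at some rate $\beta>0$ along $z'=-\bar Qz$.

Write $x=u+z$ with $u\in V_J$ and $z\in U$, and let $s=au$. By (14), equation (16) becomes
$$u'=s^\nu v+e_1,\qquad z'=-\bar Qz+e_2,\qquad|e_i|\le C\big(|x||z|+|x|^{\nu+1}+\epsilon|x|\big).$$
Consider the region
$$|u-sv|\le s,\qquad\|z\|\le s^\nu,\qquad(K_1\epsilon)^\alpha\le s\le s_0 .$$
There $|e_i|\le C(s_0+1/K_1)s^\nu$. Choose $s_0$ small and $K_1$ large, independently of $\epsilon$. Then in the region
$$s'\ge\tfrac12s^\nu,\qquad|(u-sv)'|\le\tfrac14s^\nu,$$
and $\|z\|'\le-\frac\beta2s^\nu$ wherever $\|z\|=s^\nu$. The solution starting at $(K_1\epsilon)^\alpha v$ therefore stays in the region until it reaches $s=s_0$, which it does in finite time. This proves $r(\epsilon)\lesssim\epsilon^\alpha$.

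(c) Use (12) with $d=1$. Let $J$ be a minimal subset for which **(LCP)** fails, and let $(y_k)$ be a path in $J$ whose steps do not tend to zero. By minimality it uses every letter of $J$ infinitely often, so it splits into infinitely many $J$-blocks. Also $\inf_k{\rm dist}(y_k,V_J)>0$, because all steps after the $k$-th are bounded by $C\,{\rm dist}(y_k,V_J)$.

For small $\epsilon$, put
$$\Lambda=|\log\epsilon|,\qquad\ell=\Lambda^{m-1},\qquad n_\epsilon=\lfloor\epsilon^{-1}\Lambda^{-m-1}\rfloor,\qquad \tau=\epsilon\Lambda .$$
Apply Lemma 13 with $\theta=\epsilon$ to each of the first $n_\epsilon$ blocks without its last letter. Each new block contains every letter of $J$ and has at most $\ell$ entries. Its product differs from the old one by $O(\epsilon)$.

Run $\Xi_\epsilon$ along the resulting word $(p_k)$, for a time $\tau$ per entry, starting from $x_0=\mu_0y_0$ with $\mu_0=\sqrt\epsilon\,\Lambda^{m+1}$. The total time is at most $1/\Lambda$. Suppose that the solution stays in $B_R$.

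Since $e^{-\tau/\epsilon}=\epsilon\le\tau$, the states $x_k=x(k\tau)$ satisfy $x_k=\Omega_{p_k}(x_{k-1})+O(\tau|x_{k-1}|)$. Define $\mu_k=\mu_{k-1}(1+|Q_{p_k}x_{k-1}|^2)$ and $u_k=x_k/\mu_k$. Then
$$u_k=\Pi_{p_k}u_{k-1}+O(\tau|u_{k-1}|).$$
The projectors do not increase $N_0$, so the $u_k$ are uniformly bounded. At the ends of the blocks they differ from the corresponding points of the original path by $O(1/\Lambda+n_\epsilon\epsilon)=o(1)$. In particular, there they have distance at least $c$ from $V_J$.

Within each block, $(u_k)$ comes within $O(\tau)$ of every $V_p$, $p\in J$. As $\ell\tau\to0$, the sum of $|Q_{p_k}u_{k-1}|$ over the block is at least some $c_1>0$. By the Cauchy–Schwarz inequality, each block multiplies $\mu_k$ by at least $1+c_1^2\mu_0^2/\ell$.

Since $n_\epsilon\mu_0^2/\ell\sim\Lambda^2$, the final state has norm at least $c\mu_0e^{c\Lambda^2}$. This tends to infinity as $\epsilon\to0$, a contradiction. Hence $r_R(\epsilon)\le\mu_0|y_0|$ for small $\epsilon$. ∎

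## 5. An example of RC-network type

Let every $E_p^0$ be symmetric positive semidefinite, and let $H_p=-G$ with a common positive definite matrix $G=G^\top$. This is the structure of the nodal equations of an RC network whose capacitance matrix is switched.

The space $V_p$ is the $G$-orthogonal complement of $W_p$. Thus $x^\top Gx$ does not increase at jumps. Along flows its derivative is $-2\dot x^\top E_p^0\dot x$, which is negative for $x\ne0$. So $\Delta$ is exponentially stable. The squared steps of every path are summable by Pythagoras' theorem, and $V_J$ is $G$-orthogonal to $W_J$. By Lemma 4, both **(LCP)** and **(RCP)** hold. For realizations of $\Delta$ we obtain the following.

1. If $F_p=F$ is common to all modes and ${\rm Im}\,E_p(x)={\rm Im}\,E_p^0$, then $M_p=F^{-1}({\rm Im}\,E_p^0)$. Since $F$ is a local diffeomorphism, the realization is clean, and hence strongly stable.
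2. If the $E_p$ are constant, the realization is strongly stable for all nonlinear terms in the $F_p$.
3. In general $r(\epsilon)\gtrsim\sqrt\epsilon$, and this order is attained by some realization when **(GP)** fails.

The two kinds of nonlinearity are harmless separately but can be destabilizing together. Take
$$\Xi_1:\ \begin{cases}\dot x_1=-x_1,\\ 0=-x_2+x_1^2,\end{cases}\qquad\Xi_2:\ \begin{cases}\dot x_1+x_1\dot x_2=-x_1,\\ 0=-x_2.\end{cases}$$
Both modes have the same linearization, with $G=I$. The **(INWF)** coordinates are $\psi_1=(x_1,x_2-x_1^2)$ and $\psi_2=(x_1e^{x_2},x_2)$, so
$$\Omega_1(x)=(x_1,x_1^2),\qquad\Omega_2(x)=(x_1e^{x_2},0).$$
Deleting the term $x_1^2$ gives case 1, and deleting $x_1\dot x_2$ gives case 2. With both terms present, running $\Xi_1$ and then $\Xi_2$ for a time $\tau$ each maps $(s,0)$ to
$$\big(s\exp(s^2e^{-2\tau}-2\tau),\,0\big).$$
The iterates diverge exactly when $|s|>e^\tau\sqrt{2\tau}$, so the switched DAE is unstable.

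## 6. Conclusions

For switched DAEs whose modes admit the **(INWF)**, an exponentially stable linearization guarantees local stability exactly when **(LCP)** and **(GP)** hold. The singular perturbed systems are then stable uniformly in $\epsilon$. Condition **(LCP)** alone suffices for cleanly intersecting consistency spaces, and **(RCP)** alone suffices for constant kernels. Under **(LCP)**, the worst-case radius of attraction of the approximation has order $1$, $\sqrt\epsilon$ or $\epsilon$. Without **(LCP)** we have only the bounds of Theorem 14(a) and (c), and the exact order remains open.
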